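# Multiple Kernel SVM Based on Balanced Two-Stage Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two-stage learning replaces one large multiple kernel SVM (MKSVM) by many small ones. For an MKSVM trained on $N$ uniformly ergodic Markov chain (u.e.M.c.) samples, Gong et al. stated a learning rate with exponent $2\beta/((1+\beta)(1+s))$, where $\beta$ is the approximation exponent and $s$ the complexity exponent. We give a two-stage algorithm that replaces $1+s$ by $\max\{1,s\}$, with no condition on the label noise. It reads $n$ states of a chain with mixing time $\tau$, never trains on more than $2N$ samples, and outputs an ordinary MKSVM trained on $N$ of them. For all $0<\beta\le1$ and $0<s<2$, its excess generalization and misclassification errors are, up to logarithms,
$$O\Big((\tau/n)^{\frac{2\beta}{4\beta+s(1-\beta)}}+N^{-\frac{2\beta}{(1+\beta)\max\{1,s\}}}\Big).$$
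Both exponents are optimal for the generalization error. In particular, when $\beta=1$ and $s\le1$, blocks of about $\sqrt{n/\tau}$ samples are necessary and sufficient for full-sample accuracy.

**INDEX TERMS** Two-stage learning, multiple kernel SVM, uniformly ergodic Markov chain, self-balancing walk, learning rate.

## I. INTRODUCTION

Multiple kernel learning combines several kernels in one classifier. Lanckriet et al. [2] treated it by semidefinite programming, and Sonnenburg et al. [3] reduced it to repeated SVM training. Both approaches are expensive on large samples. Gong et al. [1] therefore proposed MKSVM based on two-stage learning (MKSVM-TSL). There, a preliminary model guides a Markov chain through a large data set, and each later model is trained on a block of $N$ selected samples. Their generalization bound, with the radius chosen as in their proof, gives the rate $N^{-\theta_0}$ for an MKSVM trained on $N$ u.e.M.c. samples. We compare three exponents:
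$$\theta_0=\frac{2\beta}{(1+\beta)(1+s)},\qquad \theta_1=\frac{2\beta}{4\beta+s(1-\beta)},\qquad \theta_2=\frac{2\beta}{(1+\beta)\sigma},\qquad\text{where }\sigma=\max\{1,s\}.$$

For independent samples without a noise condition, the best exponent we know of is $\min\{\theta_1,2\beta/(1+\beta)\}\le1/2$, due to Steinwart and Christmann [4]. Hang et al. [5] developed oracle inequalities for mixing processes.

Several methods reduce the size of the training problem. Graf et al. [6] merged small SVMs in a tree by passing on their support vectors, whose number is not controlled under label noise. Della Vecchia et al. [7] analyzed Nyström SVMs, which reduce the dimension but keep every sample in the objective. Vayness and Sangnier [8] studied subsampling for kernel methods. Karnin and Liberty [9], Dwivedi and Mackey [10], and Gong, Choi and Dwivedi [11] used low-discrepancy selection to outperform random selection for smooth losses, integration and regression, respectively. The hinge loss is harder. For approximating the SVM objective at arbitrary classifiers, the gain in the exponent over random sampling vanishes as the dimension grows [12].

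This leaves a quantitative form of the problem raised in [1]: *how small can the blocks be if the final MKSVM is to keep the accuracy of the whole sample?*

Our answer uses the dual variables found in pre-learning. They split the hinge loss into an affine part and a nonnegative remainder, and the remainder is small for every nearly optimal classifier. Formal learning keeps half of the samples while balancing the affine part. The contributions are as follows.

- We prove the learning rate $(\tau/n)^{\theta_1}+N^{-\theta_2}$, up to logarithms. Here $\theta_2>\theta_0$ for every $\beta$ and $s$.
- We prove matching lower bounds for the generalization error, which determine the smallest admissible block size.
- We show that the selection of samples is essential. For arbitrary u.e.M.c. samples, even the exponent $\theta_0$ is unattainable when $\beta(3-2s)>1$.

The sampler is the self-balancing walk of Alweiss, Liu and Sawhney [13], used for kernel halving in [10]. Appending unit vectors to control its signs is an idea of Harshaw et al. [14]. The tree is the merge-and-reduce scheme [15], [16]. To our knowledge, balancing the dual-weighted features of an SVM, and the resulting rate, are new.

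Section II formulates MKSVM, and Section III gives the algorithm. Section IV states the results, Section V discusses them, and Section VI concludes. The proofs are in the appendices.

## II. MULTIPLE KERNEL SVM FORMULATION

Let $\mathcal X$ be a compact metric space and $\rho$ a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. Let $K_1,\dots,K_M$ be Mercer kernels with $K_p(x,x)\le1$. As in [1], we use the mean kernel $K=M^{-1}\sum_pK_p$. Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|\cdot\|_K\ge\|\cdot\|_\infty$. We write $K_x=K(x,\cdot)$ and $B_R=\{f:\|f\|_K\le R\}$.

For $z=(x,y)$, put $v_f(z)=1-yf(x)$ and $\ell(f,z)=(v_f(z))_+$. The generalization error is $\mathcal E(f)=E\,\ell(f,z)$. For a list $S$ of samples, $S[g]$ is the average of $g$ over its entries, and $\mathcal E_S(f)=S[\ell(f,\cdot)]$. Repeated samples count as different entries. The MKSVM trained on $S$ is
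$$f_S=\arg\min_{f\in\mathcal H}\ \mathcal E_S(f)+\lambda\|f\|_K^2.\tag{1}$$

Let $\mathcal R$ be the misclassification error, $f_c$ the Bayes rule, and $\pi$ the truncation to $[-1,1]$. We set $\operatorname{sign}(0)=1$. Zhang's inequality [17] gives
$$0\le\mathcal R(\operatorname{sign}f)-\mathcal R(f_c)\le\mathcal E(\pi f)-\mathcal E(f_c)\le\mathcal E(f)-\mathcal E(f_c).\tag{2}$$
Define $J(f)=\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2$. Let $J_S(f)$ be the same expression with $\mathcal E_S(f)$ in place of $\mathcal E(f)$.

The optimality conditions of (1) provide dual variables $\alpha_z\in[0,1]$, $z\in S$, such that $\alpha_zv_{f_S}(z)=\ell(f_S,z)$ and $2\lambda f_S=S[\alpha yK_x]$. Define the remainder
$$g_f(z)=\ell(f,z)-\alpha_zv_f(z).$$
It lies in $[0,|v_f(z)|]$ and is 1-Lipschitz in $f(x)$. Since $f_S$ minimizes $S[\alpha v_f]+\lambda\|f\|_K^2$, we have
$$S[g_f]\le J_S(f)-J_S(f_S)\qquad\text{for all }f\in\mathcal H.\tag{3}$$

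## III. ALGORITHM AND COMPLEXITY ANALYSIS

### A. THE BALANCED ALGORITHM

Let $z_1,\dots,z_n$ be a u.e.M.c. with mixing time $\tau$ (Definition 1 below). Fix a block size $N$, a number of blocks $k=2^h$, and a failure probability $\eta\in(0,1)$. Put
$$m=kN,\qquad n_0=\lceil\ln(3/\eta)\rceil,\qquad B=13+4\log_2N,\qquad\gamma=2B\ln(18m/\eta).$$
We take $n=\tau(m+n_0)$, so $m\ge n/(2\tau)$ whenever $m\ge n_0$.

The features to be balanced come from pivoted Cholesky factorization. Given a list $S$ of $2N$ samples, repeatedly choose the $K_x$, $x\in S$, farthest from the span of those already chosen. Let $\kappa_1\ge\dots\ge\kappa_d>0$ be the nonzero distances, and let $\varphi_1,\dots,\varphi_d$ be the Gram–Schmidt basis. Set $\bar\kappa_l=\kappa_{2^j}$ for $2^j\le l<2^{j+1}$, and
$$\Phi(z)=\alpha_z\Big(1,\frac{y\varphi_1(x)}{\bar\kappa_1},\dots,\frac{y\varphi_d(x)}{\bar\kappa_d}\Big).\tag{4}$$
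The pivot rule gives $\sum_{l\ge2^j}\varphi_l(x)^2\le\kappa_{2^j}^2$ on $S$. Each dyadic group of coordinates therefore contributes at most 1 to $|\Phi(z)|^2$, and $|\Phi(z)|^2\le3+\log_2N$.

**Algorithm 1 (balanced two-stage learning)**

**Input:** $z_1,\dots,z_n$ and $\tau,N,k,\lambda,\eta$.

1. Split the samples $z_{\tau(n_0+i)}$, $1\le i\le m$, into $k$ consecutive lists of length $N$. These form level 0.
2. For $j=0,\dots,h-1$, group the lists of level $j$ into consecutive pairs. Each pair $(U,U')$ produces one list of level $j+1$, using fresh randomness:
   - **(Pre-learning)** Solve (1) on $S=U\cup U'$ and form the features (4).
   - **(Formal learning)** Set $w_0=0$. For $i=1,\dots,N$, let $b_i=\Phi(U_i)-\Phi(U_i')$ and draw $\xi_i\in\{-1,1\}$ with conditional mean $-\pi(\langle w_{i-1},b_i\rangle/\gamma)$. Set $w_i=w_{i-1}+\xi_ib_i$. Keep $U_i$ if $\xi_i=1$, and keep $U_i'$ otherwise.
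3. Solve (1) on the single list $T$ of level $h$.

**Output:** $\operatorname{sign}(f_T)$.

Given its two input lists, the law of a walk is invariant under reversing all signs. So each member of a pair is kept with probability $1/2$. If the chain is stationary, every entry of $T$ therefore has law $\rho$.

### B. COMPLEXITY ANALYSIS

Algorithm 1 solves $k-1$ problems of size $2N$ and one of size $N$. With a cubic-time solver it uses $O(mN^2)$ operations and $O(mN)$ evaluations of $K$. One MKSVM on all $m$ samples uses $O(m^3)$ and $O(m^2)$, respectively. If lists are merged as soon as possible, one pass suffices and $O(N\log(2k))$ samples are stored. The classifier has at most $N$ support vectors.

## IV. THEORETICAL ANALYSIS

**Definition 1:** Let $P$ be the transition kernel of a u.e.M.c. with stationary distribution $\rho$. An integer $\tau\ge1$ is a mixing time if $\sup_{z,A}|P^\tau(z,A)-\rho(A)|\le1/16$.

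Every u.e.M.c. has a finite mixing time, and we allow any initial distribution. We use the capacity and approximation conditions of [1].

**Assumption 1:** For some $0<s<2$, the covering numbers of $B_1$ in the supremum norm satisfy $\ln\mathcal N(B_1,u)\le C_su^{-s}$ for all $u>0$.

**Assumption 2:** For some $0<\beta\le1$, the regularization error $D(\lambda)=\min_fJ(f)$ satisfies $D(\lambda)\le C_\beta\lambda^\beta$ for $0<\lambda\le1$.

Throughout, $L=\ln(3m/\eta)$.

**Theorem 1:** Let Assumption 1 hold and $0<\lambda\le1$. With probability at least $1-\eta$, the output of Algorithm 1 satisfies
$$\mathcal E(f_T)-\mathcal E(f_c)+\lambda\|f_T\|_K^2\le3D(\lambda)+C\bigg(\lambda+\Big(\frac1{\lambda^{s/2}m}\Big)^{\frac2{4-s}}+\sqrt{\frac{\ln(3/\eta)}m}+\frac{L^{14}}{\lambda N^{2/\sigma}}\bigg),$$
where $C$ depends only on $s$ and $C_s$.

**Theorem 2:** Let Assumptions 1 and 2 hold, and take
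$$\lambda=\min\Big\{1,\ \max\big\{m^{-\theta_1/\beta},\ (L^{14}N^{-2/\sigma})^{1/(1+\beta)}\big\}\Big\}.$$
With probability at least $1-\eta$,
$$\mathcal R(\operatorname{sign}f_T)-\mathcal R(f_c)\le\mathcal E(f_T)-\mathcal E(f_c)\le C\Big(\sqrt{\ln(3/\eta)}\;m^{-\theta_1}+L^7N^{-\theta_2}\Big),$$
where $C$ depends only on $s,\beta,C_s,C_\beta$.

For the lower bounds, a *problem* is a choice of $\mathcal X$, kernels and $\rho$ satisfying Assumptions 1 and 2. Here $C_s$ and $C_\beta$ are fixed and exceed a constant depending only on $s$. An *unbiased $N$-sample expansion* is any random element of $\operatorname{span}\{K_{x_1},\dots,K_{x_N}\}$, where each $(x_i,y_i)$ has law $\rho$. The samples may be arbitrarily dependent, and the coefficients may be chosen with knowledge of $\rho$. For a stationary chain, $f_T$ is such an expansion.

**Theorem 3:** There is an absolute constant $c>0$ with the following properties.

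(a) For every $n\ge\tau$ and every algorithm using $n$ samples, there are a problem and a stationary u.e.M.c. with mixing time $\tau$ on which the excess misclassification error is at least $c(\tau/n)^{\theta_1}$ with probability at least $1/4$.

(b) For every $N$, there is a problem on which every unbiased $N$-sample expansion $f$ has $\mathcal E(f)-\mathcal E(f_c)\ge cN^{-\theta_2}$ with probability at least $1/2$.

(c) Statement (b) holds for the excess misclassification error with $\theta_2$ replaced by $\theta_3=2\beta/(2\beta+s(1-\beta))$.

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

**Remark 1:** (i) We always have $2\theta_1\ge\theta_2$. With $N\le k<2N$ blocks, the final MKSVM therefore learns at the rate $N^{-\theta_2}$ in the size of its training set, up to logarithms. For $\beta=1$, the rate $N^{-1}$, which [1] approaches only as $s\to0$, holds for every $s\le1$.

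(ii) If $N\ge L^{7/\theta_2}m^{\theta_1/\theta_2}$, Algorithm 1 attains the minimax rate $(\tau/n)^{\theta_1}$ with no logarithmic factor in $n$. By Theorem 3(b), no unbiased expansion with $N=o(m^{\theta_1/\theta_2})$ attains this generalization error. The critical block size is thus $m^{\theta_1/\theta_2}$, up to logarithms. It is polynomially smaller than $m$ exactly when $\beta>(1-s)/(3-s)$.

(iii) If $\beta(3-2s)>1$, then $\theta_0>\theta_1$. By Theorem 3(a), the rate of [1] then cannot hold for arbitrary u.e.M.c. samples with a constant uniform over the problems. The proof in [1] applies an inequality for nonnegative functions to the excess loss, which takes both signs. If $\beta(3-2s)<1$, Theorem 2 improves on $\theta_0$ already with $k=1$.

**Remark 2:** The proof of Theorem 1 applies to any continuous convex penalty $\Omega(f)\ge\|f\|_K^2$ in (1), with $J$ and $D$ defined accordingly. Indeed, (3) holds for a saddle point of $S[\alpha v_f]+\lambda\Omega(f)$. This covers kernel weights optimized over the simplex, which correspond to $\Omega(f)=M\min\{(\sum_p\|f_p\|_{K_p})^2:f=\sum_pf_p\}$.

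## V. DISCUSSIONS

Table 1 compares the exponents in the size $N$ of the final training set, without a noise condition.

**TABLE 1.** Learning exponents and critical block sizes.

| $(\beta,s)$ | Stated in [1] | Independent samples [4] | Theorem 2 | Critical block size |
|---|---|---|---|---|
| $(1,1/2)$ | $2/3$ | $1/2$ | $1$ | $m^{1/2}$ |
| $(1,1)$ | $1/2$ | $1/2$ | $1$ | $m^{1/2}$ |
| $(1/2,1)$ | $1/3$ | $2/5$ | $2/3$ | $m^{3/5}$ |
| $(1,3/2)$ | $2/5$ | $1/2$ | $2/3$ | $m^{3/4}$ |

As in [1], the $N$ training samples are selected from a larger data set. This is why the exponent $\theta_2$ does not contradict Theorem 3(a). Our selection rule differs from that of [1], and we make no claim about their sampler. We also do not claim the lowest arithmetic cost, since Nyström methods [7] can be cheaper, and we report no experiments.

For the misclassification error, the exponent $\theta_1$ is always optimal. The exponent $\theta_2$ is shown to be optimal when $\theta_2=\theta_3$, that is, when $s=1$, or when $\beta=1$ and $s\le1$. Otherwise a gap between $\theta_2$ and $\theta_3$ remains for that error.

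## VI. CONCLUSION

Balancing the dual-weighted features lets a small MKSVM retain the accuracy of a much longer Markov chain sample. The factor $1+s$ in the learning exponent of [1] becomes $\max\{1,s\}$. The resulting generalization rate is optimal in the sample size, the mixing time and the block size, up to logarithms.

## APPENDIX A

Here $C$ denotes constants depending only on $s$ and $C_s$. We first give four lemmas. The first is a standard Bernstein inequality, proved by the operator method of [18].

**Lemma 1:** Let $Z$ consist of $m'$ consecutive states of the stationary chain with kernel $Q=P^\tau$, and let $|g|\le b$. With probability at least $1-2e^{-t}$,
$$|Z[g]-Eg|\le C\min\Big\{\sqrt{tEg^2/m'}+bt/m',\ \ b\sqrt{t/m'}\Big\}.$$

**Proof:** If $Eu=0$, the Cauchy–Schwarz inequality for the measure $|Q(z,\cdot)-\rho|$ gives $(Qu(z))^2\le\frac18(Q(u^2)(z)+Eu^2)$. Hence $\|Qu\|_2\le\frac12\|u\|_2$ in $L_2(\rho)$.

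Put $\bar g=g-Eg$ and $V=Eg^2$, and let $|\vartheta|\le1/(8b)$. For a constant $a$ and a centered $u$,
$$\begin{aligned}\|e^{\vartheta\bar g}(a+Qu)\|_2^2&\le a^2(1+4\vartheta^2V)+8|a\vartheta|\sqrt V\|Qu\|_2+2\|Qu\|_2^2\\&\le a^2(1+12\vartheta^2V)+\|u\|_2^2.\end{aligned}$$
So the operator $e^{\vartheta\bar g}Q$ has norm at most $e^{6\vartheta^2V}$, and
$$Ee^{\vartheta m'Z[\bar g]}=\langle1,(e^{\vartheta\bar g}Q)^{m'}1\rangle\le e^{6m'\vartheta^2V}.$$
Chernoff's method gives the first bound. The second follows from it if $t\le m'$ and is trivial otherwise. ∎

The next volume argument follows Li and Siegel [19]; see also [20].

**Lemma 2:** The pivots satisfy $\kappa_l\le e^{C_s}l^{1/2-1/s}$. Consequently, $\sum_l\bar\kappa_l^2\le CLN^{2-2/\sigma}$.

**Proof:** Evaluate $B_1$ at the first $l$ pivot points. The image is an ellipsoid whose volume is $\kappa_1\cdots\kappa_l$ times that of the Euclidean unit ball. It is therefore at least $(2\kappa_l/\sqrt l)^l$. By Assumption 1, the image is covered by at most $e^{C_sl}$ cubes of side $2l^{-1/s}$. Comparing volumes gives the first claim. Summing over $l\le2N$ gives the second. ∎

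Call a step of the walk *regular* if $|\langle w_{i-1},b_i\rangle|\le\gamma$. The next lemma adapts the analysis of [10], [13].

**Lemma 3:** Fix the two input lists, and let $A$ be the event that all $N$ steps are regular. Then $\Pr(A^c)\le2Ne^{-\gamma/(2B)}$, and for all vectors $a,a'$,
$$E\Big[1_A\exp\big(\langle a,\xi\rangle+\langle a',w_N\rangle\big)\Big]\le\exp\big(\gamma(|a|^2+|a'|^2)/2\big).\tag{5}$$

**Proof:** Let $\tilde b_i=(e_i,b_i)$, where $e_i$ is the $i$th unit vector of $\mathbb R^N$, and let $W_i=\sum_{j\le i}\xi_j\tilde b_j$. Then $|\tilde b_i|^2\le B\le\gamma$ and $\langle W_{i-1},\tilde b_i\rangle=\langle w_{i-1},b_i\rangle$. Let $A_i$ be the event that the first $i$ steps are regular. It is determined before $\xi_i$ is drawn. We show by induction that
$$E[1_{A_i}e^{\langle\vartheta,W_i\rangle}]\le e^{\gamma|\vartheta|^2/2}\qquad\text{for all }\vartheta.$$

Put $H_i=I-\tilde b_i\tilde b_i^{\top}/\gamma$. On $A_i$ we have $W_i=H_iW_{i-1}+\zeta_i\tilde b_i$, where $\zeta_i$ is conditionally centered and lies in an interval of length 2. By Hoeffding's lemma and the induction hypothesis, the expectation is at most $\exp\{(\langle\vartheta,\tilde b_i\rangle^2+\gamma|H_i\vartheta|^2)/2\}$. Moreover,
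$$\langle\vartheta,\tilde b_i\rangle^2+\gamma|H_i\vartheta|^2=\gamma|\vartheta|^2-(1-|\tilde b_i|^2/\gamma)\langle\vartheta,\tilde b_i\rangle^2\le\gamma|\vartheta|^2.$$
This completes the induction, and $i=N$ gives (5). Chernoff's method in the direction $\tilde b_i$ gives $\Pr(A_{i-1}\setminus A_i)\le2e^{-\gamma/(2B)}$. Sum over $i$. ∎

**Lemma 4:** Let $\mathcal G$ be a class of functions with values in $[0,2R]$ and $\ln\mathcal N(\mathcal G,u)\le C_s(R/u)^s$. Fix $u_0>0$, and consider the scales $u=2^iu_0<R$, $i\ge0$. There are sets $\mathcal L_u$ of functions bounded by $4u$, with $\ln|\mathcal L_u|\le2C_s(R/u)^\sigma$, such that every $g\in\mathcal G$ can be written as
$$g=\sum_ug^{(u)}+g',\qquad g^{(u)}\in\mathcal L_u,\quad0\le g'\le2u_0.$$
Furthermore, for every probability measure $\nu$ with $\nu[g]\le\Delta$,
$$\nu[(g^{(u)})^2]\le16u^\sigma\Delta^{2-\sigma}.\tag{6}$$

**Proof:** For $u<R$, choose $\hat g$ in a minimal $u$-net with $\|g-\hat g\|_\infty\le u$, and put $\underline g_u=(\hat g-u)_+$. For $u\ge R$, put $\underline g_u=0$. In both cases $(g-2u)_+\le\underline g_u\le g$. Set $g^{(u)}=\underline g_u-\underline g_{2u}$. Counting pairs of net points bounds $|\mathcal L_u|$, and telescoping gives the decomposition. Finally, $|g^{(u)}|\le\min\{4u,g\}$, so
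$$\nu[(g^{(u)})^2]\le4u\min\{4u,\Delta\}\le(4u)^\sigma\Delta^{2-\sigma}.\qquad∎$$

We now fix notation for the two propositions. Let $\Lambda=C_1L^7$, with $C_1\ge1$ sufficiently large, and
$$\varepsilon=\lambda+(\lambda^{s/2}m)^{-\frac2{4-s}}+\sqrt{\ln(3/\eta)/m}+\Lambda^2/(\lambda N^{2/\sigma}).$$
The constants $C$ below do not depend on $C_1$.

Consider the radii $r=2^i\varepsilon$, $i\ge0$, for which $i=0$ or $r\le128/\lambda$. Since $\lambda\varepsilon\ge N^{-2}$, there are at most $CL$ of them. Put $R_r=\sqrt{r/\lambda}\ge1$ and $F_r=\{f:J(f)\le r\}\subset B_{R_r}$. The definition of $\varepsilon$ gives
$$R_rN^{-1/\sigma}\le r/\Lambda,\qquad R_r^s/m\le(r/\varepsilon)^{s/2}\varepsilon^2\le r\varepsilon.\tag{7}$$
We always apply Lemma 4 with $R=R_r$ and $u_0=r/\Lambda$. As $R_r/u_0\le N$, it has at most $CL$ scales.

If $J(f)\ge64/\lambda$, then every list $S$ satisfies
$$|\mathcal E_S(f)-\mathcal E(f)|\le1+\|f\|_K\le J(f)/4.$$
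Both propositions are trivial for such $f$. Every other $f$ lies in some $F_r$ with $r\le2J(f)+\varepsilon$.

A *block of level $l$* consists of the $2^lN$ consecutive level-0 samples from which one list of level $l$ is selected.

**Proposition 1:** Suppose the chain is stationary. There is a constant $C_2\ge1$ such that, with $\psi_l=C_22^{h-l}\varepsilon$, the following holds with probability at least $1-\eta/3$. For every $l$, every block $Z$ of level $l$ and every $f\in\mathcal H$,
$$|\mathcal E_Z(f)-\mathcal E(f)|\le J(f)/4+\psi_l.\tag{8}$$

**Proof:** Fix $r=2^i\varepsilon$. Put $k_l=2^{h-l}$, so that $|Z|=m/k_l\ge N$. We split the loss as $\ell(f,\cdot)=\ell(\pi f,\cdot)+(v_f-2)_+$.

*The bounded part.* Chain $\{\ell(\pi f,\cdot):f\in F_r\}$ through supremum-norm nets at the scales $2^{-j}$, $j\ge0$. The increments at scale $2^{-j}$ are bounded by $3\cdot2^{-j}$, and there are at most $\exp(2C_sR_r^s2^{js})$ of them. Apply the second bound of Lemma 1 with
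$$t=2C_sR_r^s2^{js}+j+i+2(h-l)+\ln(3/\eta)+C.$$
The failure probabilities, summed over all increments, scales, radii and blocks, are at most $\eta/6$. The series over $j$ converges because $s<2$. Also $i\le CR_r^s$, because $R_r^2\ge2^i$. By (7), the deviation is at most
$$C\sqrt{k_l\big(R_r^s+h-l+\ln(3/\eta)\big)/m}\le C\big(\sqrt{k_lr\varepsilon}+k_l\varepsilon\big)\le r/16+Ck_l\varepsilon.$$

*The tail part.* For $f\in F_r$, inequality (2) gives $E(v_f-2)_+=\mathcal E(f)-\mathcal E(\pi f)\le r$. Apply Lemma 4 to these functions. Then apply the first bound of Lemma 1 to each member of $\mathcal L_u$, with $t=CL(R_r/u)^\sigma$. The total failure probability is at most $\eta/6$. By (6), (7) and $u\ge r/\Lambda$, each scale contributes at most
$$C\Big(\sqrt{LR_r^\sigma r^{2-\sigma}/N}+LR_r^\sigma u^{1-\sigma}/N\Big)\le CLr/\sqrt\Lambda.$$
The sum over the scales, plus $2u_0$, is at most $r/16$ when $C_1$ is large.

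Adding the two parts and using $r\le2J(f)+\varepsilon$ proves (8). ∎

The next proposition is the main step. An accurate list has a small remainder by (3), and a small remainder makes the next halving accurate.

**Proposition 2:** Fix any data satisfying (8) for all blocks. With probability at least $1-\eta/3$ over the walks, for every $l$, every list $U$ of level $l$ and every $f\in\mathcal H$,
$$|\mathcal E_U(f)-\mathcal E(f)|\le J(f)/2+2\psi_l.\tag{9}$$

**Proof:** For $U$ of level $l$ and $j\le l$, let $U^j$ be the concatenation of the $2^{l-j}$ lists of level $j$ from which $U$ is selected. Thus $U^0$ is a block and $U^l=U$. For $j<l$, define $\alpha$ and $g_f$ on $U^j$ using the pre-learning problems solved at level $j$.

*Step 1: the affine part.* By Lemma 3, all steps of all walks are regular except with probability $2me^{-\gamma/(2B)}=\eta/9$. By (5), outside a further event of probability $\eta/9$, every coordinate of every terminal vector $w_N$ is at most $C\sqrt{\gamma L}$ in absolute value.

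Consider one halving, with input $S$, output $S'$ and terminal vector $(w^0,\dots,w^d)$. On $S$ we have $f(x)=\sum_i\langle f,\varphi_i\rangle_K\varphi_i(x)$. Hence
$$S'[\alpha v_f]-S[\alpha v_f]=\frac1{2N}\Big(w^0-\sum_{i=1}^d\bar\kappa_iw^i\langle f,\varphi_i\rangle_K\Big).$$
Use the Cauchy–Schwarz inequality, Lemma 2, $\gamma\le CL^2$ and (7), and average over the halvings. For $f\in F_r$ this gives
$$|U^{j+1}[\alpha v_f]-U^j[\alpha v_f]|\le CL^2R_rN^{-1/\sigma}\le CL^2r/\Lambda.\tag{10}$$

*Step 2: concentration of the increments.* Condition on everything up to and including the pre-learning at level $j$. The walks at that level are then independent. For a fixed function $g$ on $U^j$, the difference $U^{j+1}[g]-U^j[g]$ is a linear form in their signs. Its squared coefficients sum to at most $2U^j[g^2]/|U^j|$. By (5), the probability that these walks are regular and
$$|U^{j+1}[g]-U^j[g]|>2\sqrt{\gamma t\,U^j[g^2]/(2^{l-j}N)}\tag{11}$$
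is at most $2e^{-t}$.

Apply Lemma 4 to $\{g_f:f\in F_r\}$, viewed as functions on $U^j$. This class is fixed under the conditioning. Use (11) for each member of $\mathcal L_u$, with $t=CL(R_r/u)^\sigma$. A union bound over these members and over $u,r,j,U$ excludes all the events (11) at a further cost of $\eta/9$. The rest of the proof is deterministic.

*Step 3: induction on $l$.* For $l=0$, (9) follows from (8). Suppose (9) holds at every level $j<l$. By averaging, it also holds for the union $S$ of two lists of level $j$. Apply it to $f\in F_r$ and to $f_S$. By (3) and $J(f_S)\ge0$,
$$S[g_f]\le\big(\tfrac32J(f)+2\psi_j\big)-\big(\tfrac12J(f_S)-2\psi_j\big)\le4(r+\psi_j).$$
Since $\psi_j=2^{l-j}\psi_l$, it follows that
$$U^j[g_f]\le\Delta:=4\cdot2^{l-j}(r+\psi_l).$$
Use (6), Step 2, (7) and $2-\sigma\le1$. Each scale contributes to $|U^{j+1}[g_f]-U^j[g_f]|$ at most
$$C\sqrt{\gamma L\,\frac{R_r^\sigma}{N}\,\frac{\Delta^{2-\sigma}}{2^{l-j}}}\le\frac{CL^{3/2}(r+\psi_l)}{\sqrt\Lambda}.$$
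Sum over the at most $CL$ scales, and add $2u_0$ and (10). Then sum over the $l\le CL$ levels. When $C_1$ is large,
$$|\mathcal E_U(f)-\mathcal E_{U^0}(f)|\le\frac{CL^{7/2}(r+\psi_l)}{\sqrt\Lambda}\le\frac{r+\psi_l}8.$$
Choose $r\le2J(f)+\varepsilon$. The right side is then at most $J(f)/4+\psi_l$. Adding (8) for the block $U^0$ proves (9). ∎

**Proof of Theorem 1:** The kernel $P^\tau$ contracts total variation distance by a factor of at most $1/8$. So the joint law of the level-0 samples is within $8^{-n_0}\le\eta/3$ of its stationary version. By Propositions 1 and 2, (9) holds for $T$ with probability at least $1-\eta$. Let $f_\lambda$ minimize $J$. Then
$$\tfrac12J(f_T)-2\psi_h\le J_T(f_T)\le J_T(f_\lambda)\le\tfrac32D(\lambda)+2\psi_h.$$
Hence $J(f_T)\le3D(\lambda)+8C_2\varepsilon$. ∎

**Proof of Theorem 2:** If $L^{14}N^{-2/\sigma}>1$, then $\lambda=1$ and $\|f_T\|_K\le1$. So $\mathcal E(f_T)\le2$, and the bound is trivial.

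Otherwise, the choice of $\lambda$ makes each of $\lambda$, $(\lambda^{s/2}m)^{-2/(4-s)}$ and $L^{14}/(\lambda N^{2/\sigma})$ at most $\lambda^\beta$. Moreover, $\lambda^\beta\le m^{-\theta_1}+L^7N^{-\theta_2}$ and $\theta_1\le1/2$. The result follows from Theorem 1, Assumption 2 and (2). ∎

## APPENDIX B

**Proof of Theorem 3:** In each construction $\mathcal X$ is finite and all $M$ kernels equal $K$. Put $a=(1-\beta)/(2\beta)$. We will use
$$\min\{\varepsilon,\lambda\varepsilon^{-2a}\}\le\varepsilon^{1-\beta}(\lambda\varepsilon^{-2a})^\beta=\lambda^\beta.\tag{12}$$

On $\{1,\dots,q\}$, let $G_q(x,x')=q^{1-2/s}1\{x=x'\}$. Its unit ball is the Euclidean ball of radius $q^{1/2-1/s}$. Schütt's theorem [21] bounds the logarithm of the $\ell_\infty$ covering number of the Euclidean unit ball at radius $w/\sqrt q$. The bound is $Cq\ln(2/w)$ for $w\le1$ and $Cqw^{-2}\ln(2w)$ for $w\ge1$. Both are at most $C(s)qw^{-s}$. Thus $G_q$ satisfies Assumption 1 with a constant independent of $q$.

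**(a)** Let $\varepsilon=\frac1{10}(\tau/n)^{\theta_1}$, $q=\lceil\varepsilon^{-as}\rceil$ and $K=G_q$. For $\omega\in\{-1,1\}^q$, let $x$ be uniform and $\Pr(y=1\mid x)=(1+\varepsilon\omega_x)/2$. The Bayes rule $\omega$ has squared norm $q^{2/s}\le2^{2/s}\varepsilon^{-2a}$, and $f=0$ has excess generalization error $\varepsilon$. Assumption 2 follows from (12).

Start the chain from $\rho$. At each step, redraw from $\rho$ with probability $\min\{1,3/\tau\}$, and otherwise stay. As $e^{-3}<1/16$, $\tau$ is a mixing time. The expected number of draws is at most $4n/\tau$, and the drawing times do not depend on $\omega$.

Since $1/\theta_1=2+as$, the Kullback–Leibler divergence between the laws of the data for two vectors $\omega$ differing in one coordinate is at most
$$\frac{4n}\tau\cdot\frac{3\varepsilon^2}q\le\frac{12n}\tau\,\varepsilon^{1/\theta_1}\le0.12.$$
By Pinsker's inequality, their total variation distance is below $1/4$. For uniform $\omega$, any algorithm therefore gets each $\omega_x$ wrong with probability at least $3/8$. So for some $\omega$, the expected excess misclassification error is at least $3\varepsilon/8$. This error never exceeds $\varepsilon$, so it is at least $\varepsilon/8$ with probability at least $1/4$.

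**(b), case $s\le1$.** Let $\varepsilon=N^{-\theta_2}$ and $R=\varepsilon^{-a}\ge1$, so that $R/N=\varepsilon$. Use the linear kernel on three points of $\mathbb R^2$:

- $(1/R,0)$, with mass $\varepsilon/4$ and label $-1$;
- $(1/2,1/2)$, with mass $1/(4N)$ and label $1$;
- the origin, with the remaining mass and a uniformly random label.

Assumption 1 holds because $\mathcal H$ has dimension 2. The weight vector $(-R,R+2)$ has zero excess error and squared norm at most $10R^2$. The zero vector has excess error at most $\varepsilon$. So (12) gives Assumption 2.

With probability at least $3/4$, none of the $N$ samples is the second point. The expansion then has weight vector $(t,0)$. If $t\ge-R/2$, the first point contributes at least $\varepsilon/8$ to the excess error. Otherwise the second contributes at least $R/(16N)=\varepsilon/16$.

**(b), case $s>1$.** Let $\varepsilon=N^{-\theta_2}$ and $q=8N$. Let $g$ equal $1$ on one half of $\{1,\dots,q\}$ and $1-\varepsilon$ on the other. Take
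$$K(x,x')=\tfrac12\big(g(x)g(x')+G_q(x,x')\big).$$
Its unit ball lies in the sum of $\{tg:|t|\le1\}$ and the unit ball of $G_q$, so Assumption 1 holds.

Let $x$ be uniform and $\Pr(y=1\mid x)=3/4$. Then $f_c=1$ and $\mathcal E(f)-\mathcal E(f_c)\ge\frac14E|f-1|$. The function $g$ has squared norm at most 2 and excess error at most $\varepsilon$. The decomposition $1=g+(1-g)$ gives
$$\|1\|_K^2\le2+\varepsilon^2q^{2/s}\le2+64\varepsilon^{-2a}.$$
Assumption 2 follows from (12).

Outside its $N$ centers, an expansion equals $tg$ for some $t$. At least $3N$ points of each half are not centers, and $|t-1|+|t(1-\varepsilon)-1|\ge\varepsilon$. Hence the excess error is always at least $3\varepsilon/32$.

**(c)** Let $\varepsilon=\frac14N^{-\theta_3}$ and $q=\lceil\varepsilon^{-as}\rceil$. Use $G_q$ on $q$ points, each with mass $\varepsilon/q$ and label $-1$. Put the remaining mass on a point with $K_x=0$ and a uniformly random label. The assumptions hold as in (a).

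Since $1/\theta_3=1+as$, each of the $q$ points is sampled with probability at most $N\varepsilon/q\le1/4$. By Markov's inequality, with probability at least $1/2$ at least half of them are missed. The expansion vanishes at these points and misclassifies them, so the excess misclassification error is at least $\varepsilon/2$. ∎
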